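# Exactness of the Block-Diagonal Lyapunov Framework for Group-Sparse Feedback Linear-Quadratic Optimal Control: Switching Topology Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block-diagonal Lyapunov matrix is the standard device for convexifying distributed linear-quadratic (LQ) design, and it is regarded as conservative. This paper shows that it is exact for large networks whose interconnections can switch. Take $M$ interchangeable units of each subsystem, and let them be regrouped arbitrarily at every step. For every communication topology, the best worst-case LQ cost over all nonlinear controllers with memory converges, as $M\to\infty$, to the value of the block-diagonal semidefinite program (SDP). A static linear gain guarantees this value for every $M$. When links are priced and may be rescheduled, the group-$\ell_0$ problem is solved globally, in the fast-sampling limit, by one SDP without integer variables. We also prove two converse Lyapunov theorems. One of them states that a single linear plant admits a structured nonlinear feedback with a separable $C^1$ Lyapunov function if and only if the block-diagonal linear matrix inequality (LMI) is feasible.

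## 1 Introduction

Large networks are commonly controlled by agents that each observe a few subsystems. Consider
$$\dot x=Ax+B_2u+B_1w,\qquad z=Cx+Du \tag{1}$$
with state $x=(x_1,\dots,x_N)\in\mathbb R^n$, $x_j\in\mathbb R^{n_j}$, input $u=(u_1,\dots,u_s)$ and unit white noise $w$. A communication topology gives input $i$ a set $\Omega_i\subseteq[N]$ of observed subsystems. Put $\mathcal K=\{K:K_{ij}=0\text{ for }j\notin\Omega_i\}$.

Let $\mathcal S$ be the set of stabilizing gains, $J(K)$ the squared $\mathcal H_2$-norm under $u=-Kx$, and $\|K\|_0$ the number of nonzero blocks of $K$. The distributed problem with fixed topology (DFT-LQ) and the sparse feedback problem (SF-LQ) are, respectively,
$$\min_{K\in\mathcal S\cap\mathcal K}J(K),\qquad\qquad \min_{K\in\mathcal S}\ J(K)+\gamma\|K\|_0 .$$

Feng, Li and Ni [1, 2] treat both problems by restricting the Lyapunov matrix to the set $\mathcal D$ of positive definite block-diagonal matrices. For a known plant, their constraint set is nonempty exactly when
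$$(AS-B_2Y)+(AS-B_2Y)^\top\prec0\quad\text{for some }S\in\mathcal D,\ Y\in\mathcal K. \tag{2}$$
They compute stationary points of the restricted SF-LQ problem and propose time-varying topologies for future study.

Their framework raises two questions. Which control problem does the restriction solve? Can topology design be solved globally once the topology varies in time? This paper answers both.

### 1.1 Related Works

**1) Distributed LQ Problem with Fixed Communication Topology.** Nonlinear decentralized controllers can beat linear ones [3], and static output-feedback stabilization is NP-hard [4]. Linear strategies are optimal for static Gaussian teams [5], partially nested teams [6] and static minimax teams [7]. Linear dynamic synthesis is convex under quadratic invariance [8]. The dynamic results all restrict the information pattern.

The block-diagonal approach of Geromel *et al.* (1994) [9] extends to any pattern. Zheng *et al.* [10] give sufficient conditions for its feasibility, and Furieri *et al.* [11] show how it can fail. It is known to be lossless in special cases, notably for static $\mathcal H_\infty$ design with a positive closed loop [12].

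**2) Sparse Feedback LQ Problem.** Existing methods use local nonconvex optimization [1, 2, 13], convex penalties [14], or mixed-integer programs built on sufficient stability conditions [15]. The closest exact result concerns centralized estimation: Le Ny *et al.* (2011) [16] show that fast sensor switching attains a convex lower bound. Our SDP uses the same time-sharing idea, in the perspective form of disjunctive programming [17]. Here, however, different inputs have different information.

**3) Necessity of Scaled Conditions.** Scaled small-gain tests are necessary against structured time-varying operators [18, 19], and the structured singular value equals its scaling bound after lifting [20]. Langbort *et al.* (2004) [21] relate network LMIs to operator uncertainty in the channels. These are the nearest precedents for our results. Their necessity arguments analyze a given linear system, and their uncertainty ranges over general operators. Our uncertainty can only permute units, and our lower bounds hold for all nonlinear controllers.

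The use of Gaussians to turn a non-quadratic estimate into a quadratic one goes back to Marcinkiewicz and Zygmund [22]. Transporting each marginal separately to a Gaussian is an idea from Barthe's proof of the Brascamp–Lieb inequalities [23].

### 1.2 Contributions

**1) Contributions for LQ Problem.**

- Under switching interconnections, the block-diagonal SDP is the exact large-population value of DFT-LQ for every topology. Nonlinearity, memory and signalling give no asymptotic advantage (Theorem 1). The relative error bound for finite $M$ has no explicit dependence on $N$.
- With time-varying communication, SF-LQ is exactly an SDP in the fast-sampling limit. Each input may simply draw its links at random and apply a linear gain (Theorem 2).

**2) Contributions for Lyapunov Theory.**

- The block-diagonal LMI gives the best decay rate that any controller can guarantee in large finite populations (Theorem 3).
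- For a single network without switching, non-quadratic separable certificates and nonlinear feedback cannot improve on the LMI (Corollary 1 and Theorem 4).

We do not claim exactness for one network with fixed wiring, where it is false (Example 1). The switching may depend on the state. The polytopic uncertainty considered in [1] is not treated.

## 2 Preliminaries

**Notation.** Write $\mathrm{He}(X)=X+X^\top$. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. For arrays $y=(y^1,\dots,y^M)$, put
$$\langle y,y'\rangle_M=\frac1M\sum_a\langle y^a,y'^a\rangle,\qquad \|y\|_M^2=\langle y,y\rangle_M .$$
Matrices act on each $y^a$ separately.

Let $d=\max_jn_j$. For independent standard Gaussian vectors $g^a,g'^a\in\mathbb R^d$, define
$$\varepsilon_M^2=\mathbb E\min_\sigma\frac1M\sum_a|g^{\sigma(a)}-g'^a|^2,$$
where $\sigma$ ranges over the permutations of $[M]$. This quantity is nondecreasing in $d$. For $d\ge5$, the expected squared Wasserstein distance between a Gaussian law and its empirical measure is $O(M^{-2/d})$ [24, Theorem 1]. Hence $\varepsilon_M\le c_dM^{-1/\max\{d,5\}}$.

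### 2.1 DFT-LQ Formulation

Let $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$ be a discrete-time plant with noise covariance $\Sigma$, for instance a sampled version of (1).

**Assumption 1.** $[\mathsf C\ \mathsf D]^\top[\mathsf C\ \mathsf D]\succeq qI$ for some $q>0$, and $\Sigma_{jj}\succ0$ for all $j$.

There are $M$ units of each subsystem. They form $M$ *teams*, each of which is a copy of the plant. The initial state is deterministic. The *history* at step $k$ is everything that happened before that step, including the entire state $x_k$. Step $k$ has three parts.

1. A *switching law* chooses permutations $\pi_1,\dots,\pi_N$ of $[M]$ as functions of the history. Team $a$ receives the states $\tilde x^a_{j,k}=x_{j,k}^{\pi_j(a)}$.
2. A *controller* chooses each $u^a_{i,k}$ as a measurable function of the history and of $(\pi_j)_{j\in\Omega_i}$.
3. With fresh independent noises $\omega_k^a\sim\mathcal N(0,\Sigma)$,
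$$x^a_{k+1}=\mathsf A\tilde x^a_k+\mathsf Bu^a_k+\omega^a_k,\qquad z_k^a=\mathsf C\tilde x_k^a+\mathsf Du_k^a .$$

Both players may randomize, using independent fresh seeds that stay private until the step ends. The optimal worst-case cost is
$$J_M=\inf_{\text{controller}}\ \sup_{\text{switching}}\ \limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|z_k\|_M^2 .$$

**Remark 1.** This controller class is deliberately large. It contains all causal nonlinear controllers that read the current states in $\Omega_i$, even if they share all past data. Our upper bounds use only $u^a=-K\tilde x^a$ with $K\in\mathcal K$. The results therefore hold for every class in between, including those with nonclassical information.

Write $\mathsf A_K=\mathsf A-\mathsf BK$ and $\mathsf C_K=\mathsf C-\mathsf DK$. The block-diagonal restriction is
$$v=\inf\big\{\mathrm{Tr}(P\Sigma):\ P\in\mathcal D,\ K\in\mathcal K,\ \mathsf A_K^\top P\mathsf A_K+\mathsf C_K^\top\mathsf C_K\preceq P\big\}, \tag{3}$$
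with $\inf\emptyset=\infty$. By Schur complements, it is an SDP in $S=P^{-1}\in\mathcal D$ and $Y=KS\in\mathcal K$. Define also
$$\rho=\inf_{P\in\mathcal D,\,K\in\mathcal K}\|P^{1/2}\mathsf A_KP^{-1/2}\| .$$
Scaling $P$ shows that $v<\infty$ if and only if $\rho<1$.

### 2.2 SF-LQ Formulation

**Assumption 2.** In (1), $C^\top D=0$, $Q=C^\top C\succ0$, $R=D^\top D=\mathbf{blockdiag}(R_1,\dots,R_s)\succ0$ and $B_1B_1^\top\succ0$.

Now each team follows (1). Regrouping and sampling occur every $h$ time units, and inputs are held constant in between. Input $i$ has a nonempty *menu* $\mathfrak M_i$ of subsets of $[N]$.

At each step, the controller first selects $\Omega_i^a\in\mathfrak M_i$, using the history and its seed. It then chooses $u_i^a$ with the additional knowledge of $(\pi_j)_{j\in\Omega_i^a}$. The cost per unit time is
$$\|z\|_M^2+\frac\gamma M\sum_{a,i}|\Omega_i^a|,\qquad\gamma\ge0 .$$
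Let $J_{M,h}$ be the optimal worst-case long-run average of its expectation. One-element menus give DFT-LQ with a constant added to the cost.

Let $B_{2,i}$ be block column $i$ of $B_2$. For each $i$, take a probability vector $(\theta_{i\Omega})_{\Omega\in\mathfrak M_i}$ and block rows $K_{i\Omega}$ supported on the block columns in $\Omega$. Put
$$\bar K_i=\sum_\Omega\theta_{i\Omega}K_{i\Omega},\qquad U=\sum_{i,\Omega}\theta_{i\Omega}K_{i\Omega}^\top R_iK_{i\Omega},\qquad \ell=\sum_{i,\Omega}\theta_{i\Omega}|\Omega| .$$
Define
$$v^{\rm sf}=\inf\big\{\mathrm{Tr}(B_1^\top PB_1)+\gamma\ell:\ P\in\mathcal D,\ \mathrm{He}(P(A-B_2\bar K))+Q+U\preceq0\big\}. \tag{4}$$
With $S=P^{-1}$ and $Y_{i\Omega}=\theta_{i\Omega}K_{i\Omega}S$, the constraint becomes
$$\mathrm{He}\Big(AS-\sum_{i,\Omega}B_{2,i}Y_{i\Omega}\Big)+SQS+\sum_{i,\Omega}\frac{Y_{i\Omega}^\top R_iY_{i\Omega}}{\theta_{i\Omega}}\preceq0 .$$
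Here $Y_{i\Omega}$ is supported on $\Omega$, and $\theta_{i\Omega}=0$ forces $Y_{i\Omega}=0$. By Schur complements, (4) is an SDP in $(S,Y,\theta)$.

**Remark 2.** The size of this SDP is polynomial in the plant dimensions and $\sum_i|\mathfrak M_i|$. It is thus polynomial if each input has $O(\log N)$ candidate links, or uses boundedly many links at a time.

Imposing $\theta_{i\Omega}\in\{0,1\}$ gives the counterpart of the mixed-integer problem in [1]. That paper uses the Gramian form of the $\mathcal H_2$ bound, whereas (4) uses the cost-matrix form. For a fixed topology, both forms are feasible exactly when (2) holds, but their values can differ. Our cost theorems concern the cost-matrix form.

## 3 Gaussian Matching Framework and Switching Algorithm

The Lagrange multiplier of the matrix inequality is positive semidefinite. We use it as the covariance of a Gaussian template and arrange the actual units to resemble that template.

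### 3.1 Construction of the Template

**Lemma 1.** Let $X$ be convex, let $f$ and $\mathcal G$ be $C^1$, and let $y$ minimize $f$ over $\{y'\in X:\mathcal G(y')\preceq0\}$. Suppose that $\mathcal G(y)+\mathcal G'(y)e\prec0$ for some $e\in X-y$. Then there is $W\succeq0$ such that $\mathcal G(y)W=0$ and
$$f'(y)e'+\mathrm{Tr}(W\mathcal G'(y)e')\ge0\quad\text{for all }e'\in X-y .$$

*Proof.* Consider minimizing $f'(y)e'$ over $e'\in X-y$ subject to $\mathcal G(y)+\mathcal G'(y)e'\preceq0$. The value is zero. Otherwise, mixing with $e$ gives a strictly feasible descent direction, and a short step along it contradicts the optimality of $y$. This convex problem satisfies Slater's condition, so it has a multiplier $W$ with the stated properties. ∎

For $\beta>0$, let $v_\beta$ be the value of (3) with $\beta\mathsf A_K$ in place of $\mathsf A_K$.

**Lemma 2.** Let Assumption 1 hold and let $\beta\rho<1$. Then $v_\beta$ is attained at some $(P,K)$. Put $\Gamma=\beta^2\mathsf B^\top P\mathsf A_K+\mathsf D^\top\mathsf C_K$. There is $W\succeq0$ such that:

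- (a) $W_{jj}=(\beta^2\mathsf A_KW\mathsf A_K^\top+\Sigma)_{jj}$ for all $j$;
- (b) $(\beta^2\mathsf A_K^\top P\mathsf A_K+\mathsf C_K^\top\mathsf C_K-P)W=0$;
- (c) $(\Gamma W)_{ij}=0$ for $j\in\Omega_i$;
- (d) $\mathrm{Tr}(\mathsf C_KW\mathsf C_K^\top)=v_\beta$.

Moreover, if $\rho>0$, then $v_\beta\to\infty$ as $\beta\uparrow1/\rho$.

*Proof.* The objective equals $\sum_j\mathrm{Tr}(P_{jj}\Sigma_{jj})$, and feasibility implies $q(I+K^\top K)\preceq P$. So the sublevel sets are compact and a minimizer exists.

Let $\mathcal G$ be the matrix in parentheses in (b). In the direction $e=(P,0)$, we have $\mathcal G+\mathcal G'e=2\mathcal G-\mathsf C_K^\top\mathsf C_K\prec0$. Lemma 1 gives (b), and stationarity in $P$ and $K$ gives (a) and (c). Since $P$ is block diagonal, taking the trace in (b) and using (a) gives (d).

Suppose that $v_\beta$ stayed bounded along a sequence $\beta\uparrow1/\rho$. A limit of minimizers would satisfy $\rho^{-2}\mathsf A_K^\top P\mathsf A_K\preceq P-qI$, contradicting the definition of $\rho$. ∎

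For $\alpha\ge0$, let $v^{\rm sf}_\alpha$ be the value of (4) with $A-\alpha I$ in place of $A$.

**Lemma 3.** Let Assumption 2 hold and let $v^{\rm sf}_\alpha<\infty$. Then the value is attained. At a minimizer, put $\bar A=A-\alpha I-B_2\bar K$ and $\Gamma_{i\Omega}=B_{2,i}^\top P-R_iK_{i\Omega}$. There is $W\succeq0$ such that:

- (a) $(\mathrm{He}(\bar AW)+B_1B_1^\top)_{jj}=0$ and $W_{jj}\succ0$ for all $j$;
- (b) $(P\bar A+A^\top P+Q)W=\big(\alpha P+\sum_{i,\Omega}\theta_{i\Omega}K_{i\Omega}^\top\Gamma_{i\Omega}\big)W$;
- (c) if $\theta_{i\Omega}>0$, then the block columns of $\Gamma_{i\Omega}W$ indexed by $\Omega$ vanish;
- (d) $2\mathrm{Tr}(B_1^\top PB_1)-\mathrm{Tr}(QW)+\sum_i\min f_i=v_\alpha^{\rm sf}$.

In (d), the minimum is over $\Omega\in\mathfrak M_i$ and block rows $F$ supported on $\Omega$, and
$$f_i(F,\Omega)=\mathrm{Tr}(R_iFWF^\top)-2\mathrm{Tr}(PB_{2,i}FW)+\gamma|\Omega| .$$
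Moreover, if $v^{\rm sf}=\infty$, then $v^{\rm sf}_\alpha$ takes arbitrarily large finite values.

*Proof.* On a sublevel set, $P$ is bounded. The constraint gives $\|U\|\le c(1+\|\bar K\|)$, and Jensen's inequality gives $\bar K^\top R\bar K\preceq U$. Hence the matrices $\sqrt{\theta_{i\Omega}}K_{i\Omega}$ are bounded.

Take limits of these matrices and of $(P,\theta)$ along a minimizing sequence, and discard the terms with $\theta_{i\Omega}=0$. Discarding them preserves $\bar K$ and can only decrease $U$. The limit of $P$ is nonsingular because $Q\succ0$. This proves attainment.

The convex hull of the triples $(\bar K,U,\ell)$ is obtained by allowing several gains for the same $(i,\Omega)$. Replacing such gains by their mean can only decrease $U$, so passing to the convex hull does not change the minimum. Apply Lemma 1 on this hull with $\mathcal G=\mathrm{He}(P\bar A)+Q+U$, again using the direction $(P,0)$.

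Stationarity in $P$ is the equation in (a). A null vector of $W_{jj}$, extended by zeros, would be a null vector of $W$. That equation would then contradict $B_1B_1^\top\succ0$, so $W_{jj}\succ0$. Statement (b) is a rearrangement of $\mathcal GW=0$.

The Lagrangian is affine in $(\bar K,U,\ell)$, and the part that depends on this triple is $\sum\theta_{i\Omega}f_i(K_{i\Omega},\Omega)$. So every pair with positive weight minimizes $f_i$. Differentiating in $F$ gives (c), and (c) gives
$$\sum_i\min f_i=\gamma\ell-\mathrm{Tr}(UW).$$
From (a) and $\mathrm{Tr}(\mathcal GW)=0$ we get $\mathrm{Tr}((Q+U)W)=\mathrm{Tr}(B_1^\top PB_1)$. These two identities prove (d).

Finally, suppose that $\alpha=0$ is infeasible. All large $\alpha$ are feasible, and doubling $P$ makes any feasible point strictly feasible. So the feasible values of $\alpha$ form an open half-line $(\alpha_*,\infty)$ with $\alpha_*\ge0$. If $v_\alpha^{\rm sf}$ stayed bounded as $\alpha\downarrow\alpha_*$, the compactness argument above would make $\alpha_*$ feasible. ∎

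### 3.2 Matching Units to the Template

> **Algorithm 1** (Gaussian matching)
>
> **Given:** $P\in\mathcal D$ and $W\succeq0$ with all $W_{jj}\succ0$.
>
> **For** $k=0,1,2,\dots$
> 1. Draw fresh independent vectors $\xi_k^1,\dots,\xi_k^M\sim\mathcal N(0,W)$.
> 2. For each $j$, let $\pi_j$ be the lexicographically first permutation $\pi$ that maximizes $\sum_a\langle P_{jj}\xi^a_{j,k},x_{j,k}^{\pi(a)}\rangle$.

For scalar subsystems, the second step is sorting. Define
$$\Phi_k=\mathbb E\langle P\xi_k,\tilde x_k\rangle_M,\qquad m_k=(\mathbb E\|x_k\|_M^2)^{1/2}.$$

**Lemma 4.** Under Algorithm 1, suppose that $m_k<\infty$.

- (a) $0\le\Phi_k\le\|P\|\sqrt{\mathrm{Tr}\,W}\,m_k$.
- (b) Let $G$ be a matrix such that the block columns of $GW$ indexed by $\Omega$ vanish. Let $y$ be a square-integrable function of the history, the controller's seed and $(\pi_j)_{j\in\Omega}$. Then $\mathbb E\langle G\xi_k^a,y\rangle=0$.
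- (c) Let $\eta^1,\dots,\eta^M$ be independent $\mathcal N(0,W')$ vectors with all $W'_{jj}\succ0$. Suppose that $\eta$ is independent of $\xi_k$; it may be correlated with $x_k$. Put $\delta^2=\sum_j\|(W'_{jj})^{1/2}-W_{jj}^{1/2}\|_F^2$. Then
$$\mathbb E\langle P\eta,x_k\rangle_M\le\Phi_k+\|P\|\big(\varepsilon_M\sqrt{\mathrm{Tr}\,W}+\delta\big)m_k .$$

*Proof.* (a) The identity permutations give expectation zero, and the chosen permutations do at least as well. The upper bound follows from Cauchy–Schwarz, since $\|\tilde x_k\|_M=\|x_k\|_M$.

(b) Given the history, $\pi_j$ depends only on $(\xi^b_{j,k})_{b\in[M]}$. The centered Gaussian vector $G\xi_k^a$ is uncorrelated with all these variables for $j\in\Omega$. It is therefore independent of them jointly, and also of the history and the seed.

(c) Write $\eta_j^a=(W'_{jj})^{1/2}g_j^a$ and $\xi_{j,k}^a=W_{jj}^{1/2}g_j'^a$. Let $\sigma_j$ be an optimal matching of the two standard Gaussian samples, and put $\hat\eta_j^a=\eta_j^{\sigma_j(a)}$ and $\hat x_j^a=x_{j,k}^{\sigma_j(a)}$. The triangle inequality gives
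$$(\mathbb E\|\hat\eta-\xi_k\|_M^2)^{1/2}\le\varepsilon_M\sqrt{\mathrm{Tr}\,W}+\delta .$$
Since $P$ is block diagonal, $\langle P\eta,x_k\rangle_M=\langle P\hat\eta,\hat x\rangle_M$. By the choice of the $\pi_j$, we have $\langle P\xi_k,\hat x\rangle_M\le\langle P\xi_k,\tilde x_k\rangle_M$. Cauchy–Schwarz completes the proof. ∎

## 4 Optimality Analysis

**Remark 3.** Both lower bounds follow three steps.

- **Step 1: Propagation.** Advance the template through the optimal linear closed loop, with the same noise as the actual teams. Stationarity in $P$ says that each subsystem keeps its marginal law.
- **Step 2: Orthogonality.** Stationarity in the gains and Lemma 4(b) control the effect of an arbitrary nonlinear input.
- **Step 3: Rematching.** Lemma 4(c) replaces the advanced template by a fresh one, so that $\Phi_k$ telescopes.

**Theorem 1.** Under Assumption 1, for every communication topology,
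$$\lim_{M\to\infty}J_M=v\in(0,\infty].$$
If $v<\infty$, let $(P,K)$ solve (3) and put $\kappa=\|P\|/q$. Then, for every $M$,
$$\frac{v}{(1+\kappa\varepsilon_M)^2}\le J_M\le v .$$
The gain $K$ guarantees the upper bound against all switching laws. A single switching law forces the lower bound on all controllers.

*Proof.* Regrouping preserves $V_k=\langle Px_k,x_k\rangle_M$. Under $u=-K\tilde x$, the constraint in (3) gives
$$\mathbb EV_{k+1}+\mathbb E\|z_k\|_M^2\le\mathbb EV_k+v .$$
Summing over $k$ proves the upper bound.

For the lower bound, fix $\beta\in(0,1]$ with $\beta\rho<1$. Take $(P,K,W)$ from Lemma 2, put $\kappa=\|P\|/q$, and run Algorithm 1. Consider a controller with finite average cost $\bar J$, and put $b_k=(\mathbb E\|z_k\|_M^2)^{1/2}$. All states and inputs are square integrable, and
$$b_T=O(\sqrt T),\qquad m_k\le b_k/\sqrt q,\qquad \mathrm{Tr}\,W\le v_\beta/q .$$

Put $\eta=\beta\mathsf A_K\xi_k+\omega_k$ and $e=u_k+K\tilde x_k$. Then
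$$x_{k+1}=\mathsf A_K\tilde x_k+\mathsf Be+\omega_k,\qquad z_k=\mathsf C_K\tilde x_k+\mathsf De .$$
The noise is independent of $(\xi_k,\tilde x_k,e)$, and each $\xi_k^a$ lies in the range of $W$. Lemma 2(b) therefore gives
$$\beta\,\mathbb E\langle P\eta,x_{k+1}\rangle_M+\mathbb E\langle\mathsf C_K\xi_k,z_k\rangle_M=\Phi_k+\mathbb E\langle\Gamma\xi_k,e\rangle_M+\beta v_\beta. \tag{5}$$

Since $K\in\mathcal K$, the block $e_i^a$ depends on the current permutations only through $(\pi_j)_{j\in\Omega_i}$. Hence $\mathbb E\langle\Gamma\xi_k,e\rangle_M=0$ by Lemmas 2(c) and 4(b).

By Lemma 2(a), Lemma 4(c) applies to $\eta$ at step $k+1$ with $\delta=0$. By Lemma 2(d), the second term on the left of (5) is at most $\sqrt{v_\beta}\,b_k$. Using $\beta\le1$ and $\Phi_{k+1}\ge0$, we obtain
$$\beta v_\beta\le\Phi_{k+1}-\Phi_k+\sqrt{v_\beta}\,(b_k+\kappa\varepsilon_Mb_{k+1}).$$
Average over $k<T$. Lemma 4(a) gives $\Phi_T=O(\sqrt T)$, so Cauchy–Schwarz yields
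$$\bar J\ge\frac{\beta^2v_\beta}{(1+\kappa\varepsilon_M)^2}.$$
If $v<\infty$, take $\beta=1$. Otherwise $\rho\ge1$, and we let $M\to\infty$ and then $\beta\uparrow1/\rho$. ∎

**Theorem 2.** Under Assumption 2, for all menus and all $\gamma\ge0$,
$$J_{M,h}\to v^{\rm sf}\in(0,\infty]\qquad\text{as }h\to0\text{ and }\varepsilon_M/h\to0 .$$
If $v^{\rm sf}<\infty$, there are $c,h_0>0$ such that, for all $M$ and all $h\le h_0$,
$$v^{\rm sf}-c\,(h+\varepsilon_M/h)\le J_{M,h}\le v^{\rm sf}+ch .$$
The upper bound is achieved by a solution of (4) as follows. At each step, input $i$ of team $a$ draws $\Omega$ with probability $\theta_{i\Omega}$ and applies $-K_{i\Omega}\tilde x^a$.

*Proof.* The constants below do not depend on $M$, $h$ or the controller. Over one step,
$$x_{k+1}^a=(I+hA+O(h^2))\tilde x_k^a+(hB_2+O(h^2))u_k^a+\omega_k^a,$$
where $\omega_k^a$ is Gaussian with covariance $hB_1B_1^\top+O(h^2)$. Given $(\tilde x,u)$, the expected LQ cost of one team in this step is
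$$h(\tilde x^\top Q\tilde x+u^\top Ru)+O(h^2)(1+|\tilde x|^2+|u|^2).$$
For small $h$, this cost is also at least a positive constant times $h(|\tilde x|^2+|u|^2)$.

*Upper bound.* The drawn sets are independent of $\tilde x_k$. Given $\tilde x$, the expected increment of $x^\top Px$ plus the expected LQ cost is
$$h\,\tilde x^\top\big[\mathrm{He}(P(A-B_2\bar K))+Q+U\big]\tilde x+h\,\mathrm{Tr}(B_1^\top PB_1)+O(h^2)(1+|\tilde x|^2).$$
The first term is nonpositive. Sum over teams and steps, and absorb $O(h^2)|\tilde x|^2$ into the LQ cost. The average LQ cost is then at most $\mathrm{Tr}(B_1^\top PB_1)+O(h)$, and the average link cost is $\gamma\ell$.

*Lower bound.* Fix $\alpha\ge0$ with $v_\alpha^{\rm sf}<\infty$, and run Algorithm 1 with the data of Lemma 3. Take a controller with finite average cost $\bar J$. Let $hc_k$ be its expected cost in step $k$, including links. The second moments of $\tilde x_k$ and $u_k$ are $O(c_k)$.

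Put $\eta=(I+h\bar A)\xi_k+\omega_k$. Expanding in $h$ gives
$$hc_k+2\mathbb E\langle P\eta,x_{k+1}\rangle_M-2\Phi_k=h\big(T_x+T_u+2\mathrm{Tr}(B_1^\top PB_1)\big)+O(h^2)(1+c_k), \tag{6}$$
where
$$T_x=\mathbb E\big[2\langle(P\bar A+A^\top P)\xi_k,\tilde x_k\rangle_M+\langle Q\tilde x_k,\tilde x_k\rangle_M\big],$$
$$T_u=\frac1M\sum_{a,i}\mathbb E\big[2\langle B_{2,i}^\top P\xi_k^a,u_i^a\rangle+\langle R_iu_i^a,u_i^a\rangle+\gamma|\Omega_i^a|\big].$$

For $T_x$, use $\tilde x^\top Q\tilde x\ge2\xi^\top Q\tilde x-\xi^\top Q\xi$ and Lemma 3(b):
$$T_x\ge2\alpha\Phi_k+2\sum_{i,\Omega}\theta_{i\Omega}\,\mathbb E\langle\Gamma_{i\Omega}\xi_k,K_{i\Omega}\tilde x_k\rangle_M-\mathrm{Tr}(QW).$$
The sum vanishes by Lemmas 3(c) and 4(b). Thus $T_x\ge-\mathrm{Tr}(QW)$.

For a term of $T_u$, condition on the history and the controller's seed. This fixes $\Omega=\Omega_i^a$ and does not change the law of $\xi_k$. Condition further on $(\xi^b_{j,k})_{j\in\Omega,\,b\in[M]}$, which fixes $u_i^a$. The conditional mean of $B_{2,i}^\top P\xi_k^a$ is then $R_iF\xi_k^a$ for a block row $F$ supported on $\Omega$. Completing the square shows that no input does better than $-F\xi_k^a$, whose expected value in this term is $f_i(F,\Omega)$. Hence $T_u\ge\sum_i\min f_i$.

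By Lemma 3(d), the right side of (6) is at least $hv_\alpha^{\rm sf}-O(h^2)(1+c_k)$. By Lemma 3(a), the covariance of $\eta_j^a$ is $W_{jj}+O(h^2)$ with $W_{jj}\succ0$. So Lemma 4(c) applies with $\delta=O(h^2)$, and
$$hc_k+2(\Phi_{k+1}-\Phi_k)\ge hv_\alpha^{\rm sf}-O(h^2+\varepsilon_M)(1+c_k+c_{k+1}).$$
Since $\Phi_T=O(\sqrt T)$, averaging gives $\bar J\ge v_\alpha^{\rm sf}-O(h+\varepsilon_M/h)(1+\bar J)$. It follows that $\bar J\ge v_\alpha^{\rm sf}-O(h+\varepsilon_M/h)$.

If $v^{\rm sf}<\infty$, take $\alpha=0$. Otherwise, use the last statement of Lemma 3. ∎

## 5 Converse Lyapunov Theorems

Theorem 1 shows that the cost diverges with $M$ when $\rho\ge1$. When $\rho>1$, a finite population is already impossible to stabilize.

**Theorem 3.** Consider the model of Section 2.1 with any $\Sigma\succeq0$, and let $0<\lambda<\rho$. For all sufficiently large $M$, there are an initial state, a switching law and $c>0$ such that every controller with integrable inputs satisfies
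$$\mathbb E\|x_k\|_M\ge c\lambda^k\quad\text{for all }k .$$

*Proof.* The proof is given in the Appendix. ∎

Conversely, without noise, every rate above $\rho$ is achieved by a static gain. In particular, take $\mathsf B=0$. The joint spectral radius of the finitely many maps "regroup, then apply $\mathsf A$" converges to $\inf_{P\in\mathcal D}\|P^{1/2}\mathsf AP^{-1/2}\|$ as $M\to\infty$.

The next two statements concern one network without switching. Call a feedback $\mu$ *structured* if it is measurable and $\mu_i$ depends only on $(x_j)_{j\in\Omega_i}$.

**Corollary 1.** Let $\mu$ be structured, and let $V_j:\mathbb R^{n_j}\to[0,\infty)$ be measurable.

- (a) Let Assumption 1 hold, let $V=\sum_jV_j(x_j)$ and let $\omega\sim\mathcal N(0,\Sigma)$. If
$$\mathbb EV(\mathsf Ax+\mathsf B\mu(x)+\omega)+|\mathsf Cx+\mathsf D\mu(x)|^2\le V(x)+c\quad\text{for all }x,$$
then $c\ge v$.
- (b) Let $V=\sum_jV_j(x_j)$ or $V=\max_jV_j(x_j)$, and let $p,\lambda>0$. If $V(x)\ge|x|^p$ and $V(\mathsf Ax+\mathsf B\mu(x))\le\lambda^pV(x)$ for all $x$, then $\lambda\ge\rho$.

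*Proof.* Apply $\mu$ in every team. Regrouping preserves $\sum_aV(x^a)$ in the sum case and $\max_aV(x^a)$ in the max case. In (a), this gives $J_M\le c$ for all $M$, and Theorem 1 applies. In (b), it gives $\|x_k\|_M=O(\lambda^k)$ without noise, uniformly over switching laws, and Theorem 3 applies. ∎

In continuous time, a local certificate suffices, and no convexity or growth condition is needed.

**Theorem 4.** The following statements are equivalent.

1. The LMI (2) is feasible.
2. On a product of closed balls around the origin, there are a bounded structured feedback $\mu$, a continuous positive definite function $\psi$, and positive definite $C^1$ functions $V_j$ such that $V=\sum_jV_j(x_j)$ satisfies
$$\langle\nabla V(x),Ax+B_2\mu(x)\rangle\le-\psi(x).$$

*Proof.* Given 1, take $V=x^\top S^{-1}x$ and $\mu=-YS^{-1}x$.

Assume 2, and suppose that (2) is infeasible. Consider the convex cone of matrices $\mathrm{He}(AS-B_2Y)$ with block-diagonal $S\succeq0$ and $Y\in\mathcal K$. It contains no negative definite matrix, since otherwise a small perturbation of $S$ would solve (2). By separation, as in [25], there is $Z\succeq0$ with $\|Z\|=1$ and
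$$\mathrm{Tr}((AS-B_2Y)Z)\ge0\quad\text{for all such }S,Y. \tag{7}$$

Define $\varphi_j(p_j)=\max_{x_j}\{\langle p_j,x_j\rangle-V_j(x_j)\}$, with the maximum over the $j$th ball. This function is convex and Lipschitz. For almost every $p_j$, the maximizer is unique and equals $\nabla\varphi_j(p_j)$. For small $p_j$, the maximizer is interior, because $V_j$ has a positive minimum on the boundary. It then satisfies $\nabla V_j(x_j)=p_j$.

For $0<\epsilon\le1$, let $L=(Z+\epsilon^2I)^{1/2}$, with block rows $L_j$. Let $g$ be uniform on a centered ball in $\mathbb R^n$ whose radius $r$ is small and independent of $\epsilon$. Put $p=Lg$ and $x_j=\nabla\varphi_j(L_jg)$. Then $\nabla V(x)=p$ almost surely.

The law of $g$ is invariant under reflections. Hence $\mathbb E[x_jg^\top]$ vanishes on $\ker L_j$, and $\mathbb E[\mu_i(x)g^\top]$ vanishes on $\bigcap_{j\in\Omega_i}\ker L_j$. Therefore
$$\mathbb E[xg^\top]=SL,\qquad\mathbb E[\mu(x)g^\top]=-YL$$
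with $S$ block diagonal and $Y\in\mathcal K$. Since $x$ and $\mu$ are bounded, $\|S\|+\|Y\|=O(1/\epsilon)$.

For a smooth convex function $f$, integration by parts gives
$$\mathbb E[\nabla f(g)g^\top]=\tfrac12\,\mathbb E[(r^2-|g|^2)\nabla^2f(g)].$$
This matrix is symmetric and positive semidefinite. By mollification, the left side has the same two properties for every convex Lipschitz $f$. For $f(g)=\varphi_j(L_jg)$, it equals $L_j^\top S_{jj}L_j$. Since $L_j$ has full row rank, $S$ is symmetric and positive semidefinite.

Now
$$\mathrm{Tr}\big((AS-B_2Y)(Z+\epsilon^2I)\big)=\mathbb E\langle p,Ax+B_2\mu(x)\rangle\le-\mathbb E\psi(x).$$
We have $|\nabla V(x)|\ge|Z^{1/2}g|$, while $\nabla V$ is continuous and vanishes at the origin. Thus $\mathbb E\psi(x)\ge c>0$ uniformly in $\epsilon$. It follows that $\mathrm{Tr}((AS-B_2Y)Z)\le-c+O(\epsilon)$, which contradicts (7) for small $\epsilon$. ∎

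## 6 Examples

**Example 1.** Take two scalar subsystems with no input, $\mathsf C=\Sigma=I$ and
$$\mathsf A=\tau\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad0<\tau<\tfrac12 .$$

*Solution.* Since $\mathsf A^2=0$, the cost with fixed wiring is $2+4\tau^2<3$. Testing the constraint in (3) on $\mathbf 1=(1,1)^\top$ gives $v\ge2/(1-4\tau^2)$, and $P=I/(1-4\tau^2)$ attains this bound. The restriction is therefore arbitrarily conservative for fixed wiring.

The multiplier is $W=\mathbf 1\mathbf 1^\top/(1-4\tau^2)$, so Algorithm 1 pairs units of equal rank. By Theorem 1, this pairing realizes the whole gap as $M\to\infty$. ∎

**Example 2.** Consider $M$ identical agents on an arbitrary time-varying $r$-regular digraph, with loops and parallel arcs allowed:
$$y^a_{k+1}=\sum_{l=0}^rA_l\,y_k^{\sigma_l(a)}+Bu_k^a+w_k^a .$$
Here $\sigma_0$ is the identity, the other $\sigma_l$ are switching permutations, and $w_k^a$ is standard Gaussian. Agent $a$ observes the positions $l\in\Omega$, where $0\in\Omega$. Its cost is $y^\top Qy+u^\top Ru$ with $Q,R\succ0$.

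*Solution.* Introduce $r+1$ subsystems, each storing a copy of the agent's state and carrying the weight $Q/(r+1)$. Every block row of $\mathsf A$ is $[A_0\ \cdots\ A_r]$, every block of $\mathsf B$ is $B$, and all copies receive the same noise. Assumption 1 holds.

Every digraph is a regrouping with $\pi_l=\sigma_l$. Conversely, identify each team with the agent in its position $0$. A regrouping then becomes the digraph $\sigma_l=\pi_l\pi_0^{-1}$, up to a relabeling known from the history. Hence (3) gives the exact large-population value of this multi-agent problem, and one static gain shared by all agents guarantees it. ∎

**Example 3.** Take $\dot x=u+w$ and $z=(x,u)$ with scalar $x$ and menu $\{\emptyset,\{1\}\}$.

*Solution.* If the link is used with probability $\theta$, the least feasible $P$ in (4) is $\theta^{-1/2}$. For $\gamma\ge1/2$,
$$v^{\rm sf}=\min_{0<\theta\le1}\big(\theta^{-1/2}+\gamma\theta\big)=\tfrac32(2\gamma)^{1/3}.$$
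The best fixed topology costs $1+\gamma$. Rescheduling links can therefore improve the optimal cost by an unbounded factor. ∎

## 7 Conclusion

The block-diagonal Lyapunov restriction computes the optimal LQ cost of large networks with switching interconnections, for every communication topology and over all nonlinear controllers. When communication links can also be rescheduled quickly, group-sparse design becomes an SDP. For a single network, the restriction is as strong as any additively separable certificate. Improving on it therefore requires Lyapunov functions that couple subsystems. The value under state-independent switching and the sharp dependence on $M$ remain open.

## Appendix

### Proof of Theorem 3

**Step 1: A homogeneous template.** The number $\rho$ does not depend on $\Sigma$, $\mathsf C$ or $\mathsf D$. We may therefore apply Lemma 2 with $\Sigma=I$ and $z=(x,u)$. For $\beta<1/\rho$, take independent $\xi\sim\mathcal N(0,W)$ and $\omega\sim\mathcal N(0,I)$, and put
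$$p=P\xi,\qquad p^+=P(\beta\mathsf A_K\xi+\omega),\qquad\zeta=\mathsf C_K\xi .$$
Lemma 2(b) gives $(\beta^2\mathsf A^\top P\mathsf A_K+\mathsf C^\top\mathsf C_K-P)W=K^\top\Gamma W$. The diagonal blocks of the right side vanish by Lemma 2(c). Together with Lemma 2(a) and (c), this shows that:

- $p_j$ and $p_j^+$ have the same covariance;
- $(\beta\mathsf A^\top p^++\mathsf C^\top\zeta-p)_j$ is uncorrelated with $p_j$;
- $(\beta\mathsf B^\top p^++\mathsf D^\top\zeta)_i$ is uncorrelated with $p_j$ for $j\in\Omega_i$.

Since $W_{jj}\succeq I$, we have $\mathbb E|p|^2\ge\mathrm{Tr}\,P^2\ge v_\beta^2/n$. On the other hand, $\mathbb E|\zeta|^2=v_\beta$. Divide all three vectors by $(\mathbb E|p|^2)^{1/2}$ and let $\beta\uparrow1/\rho$. Because $v_\beta\to\infty$, the normalized $\zeta$ tends to zero.

Factor a subsequential limit of the joint covariance of $(p,p^+)$. This gives $L,L^+\in\mathbb R^{n\times2n}$ with $L\ne0$ whose block rows satisfy
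$$L_jL_j^\top=L_j^+(L_j^+)^\top,\qquad(\mathsf A^\top L^+-\rho L)_jL_j^\top=0,\qquad(\mathsf B^\top L^+)_iL_j^\top=0\quad(j\in\Omega_i). \tag{8}$$

**Step 2: Matching with small relative error.** Let $\nu$ be the uniform law on the unit sphere of $\mathbb R^{2n}$. For $y\in(\mathbb R^{2n})^M$, define
$$\Psi(y)=\max\mathbb E\langle g,y^\iota\rangle,$$
with the maximum over couplings of $g\sim\nu$ and a uniform index $\iota\in[M]$. The value is unchanged if all the $y^a$ undergo a common translation or orthogonal map.

Let $\bar y$ be a coordinatewise median of the $y^a$, and fix a coordinate $l$. Couple $\iota$ with a fair sign that agrees with the sign of $y_l^\iota-\bar y_l$ whenever the latter is nonzero. Then draw $g$ from $\nu$, conditioned on $g_l$ having that sign. This coupling gives
$$\Psi(y)\ge\mathbb E|g_l|\cdot\frac1M\sum_a|y_l^a-\bar y_l| .$$
Since $\mathbb E|g_l|\ge\mathbb Eg_l^2=1/(2n)$, summing over $l$ yields
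$$\frac1M\sum_a|y^a-\bar y|\le4n^2\,\Psi(y). \tag{9}$$

The sphere has partitions into $M$ cells of equal measure whose diameters tend to zero as $M\to\infty$ [26]. Let $\delta_M$ be the largest diameter, and let $e^1,\dots,e^M$ be the centroids of the cells. Then $\sum_ae^a=0$. For every orthogonal $H$, the empirical law of the points $He^a$ can be coupled with $\nu$ at distance at most $\delta_M$ almost surely.

By Birkhoff's theorem, maximizing over permutations is the same as maximizing over couplings of two uniform indices. Subtract $\bar y$ from every $y^a$, compose couplings, and use (9). With $\delta=4n^2\delta_M$, we obtain
$$(1-\delta)\Psi(y)\le\max_\pi\frac1M\sum_a\langle He^a,y^{\pi(a)}\rangle\le(1+\delta)\Psi(y) \tag{10}$$
for every $y$ and every orthogonal $H$.

**Step 3: Growth.** At each step, draw a fresh Haar-distributed orthogonal matrix $H$. Let $\pi_j$ be the lexicographically first maximizer of $\sum_a\langle L_jHe^a,x_{j,k}^{\pi(a)}\rangle$. Define
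$$V(x)=\sum_j\Psi(L_j^\top x_j).$$
By the first equation in (8), $L_j^+$ equals $L_j$ times an orthogonal matrix. So $V$ is unchanged if $L^+$ replaces $L$.

Consider the reflection that fixes the span of the rows of $(L_j)_{j\in\Omega_i}$ and negates its orthogonal complement. Multiplying $H$ on the left by this reflection preserves the law of $H$. It also preserves $(\pi_j)_{j\in\Omega_i}$, and hence $u_i^a$. By (8), it negates $(\mathsf B^\top L^+)_iHe^a$. Therefore
$$\mathbb E\langle\mathsf B^\top L^+He,u_k\rangle_M=0 .$$
The same argument with the rows of $L_j$ alone gives $\mathbb E\langle(\mathsf A^\top L^+-\rho L)He,\tilde x_k\rangle_M=0$. The noise is centered and independent of $H$. By (10),
$$(1+\delta)\,\mathbb EV(x_{k+1})\ge\mathbb E\langle L^+He,x_{k+1}\rangle_M=\rho\,\mathbb E\langle LHe,\tilde x_k\rangle_M\ge\rho(1-\delta)\,\mathbb EV(x_k).$$

For large $M$, we have $\rho(1-\delta)/(1+\delta)\ge\lambda$. Since $L\neq0$, inequality (9) shows that $V(x_0)>0$ for some $x_0$. Finally, $V(x)\le\|L\|_F\|x\|_M$. This proves the theorem. ∎
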